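# Minimum Variance in Biased Estimation over a Parameter Region: A Sharp Bound and Estimators That Attain It Asymptotically

Claude

*Autonomous unpublished manuscript*

***Abstract*—The uniform Cramér–Rao lower bound (UCRLB) limits the total variance of estimators whose bias gradient has bounded norm. We strengthen it for estimators that meet the bias constraint throughout a bounded convex region of real parameters. The new bound concerns the variance averaged over the region, holds at every sample size, and is never below the averaged UCRLB. For iid measurements from any identifiable model that is continuously differentiable in quadratic mean and has nonsingular Fisher information, we construct estimators that attain it asymptotically and meet the constraint exactly in all sufficiently large samples.**

**In these models the two bounds agree if and only if the bias gradient selected by the UCRLB is the Jacobian of a function. This always holds for a scalar parameter. For a vector parameter under a nontrivial Frobenius constraint with positive definite weight, it fails generically. For vector parameters and bounded constraint sets, we also determine the worst-case ratio of the bounds. With $m\ge2$ parameters and squared Frobenius norm at most $\gamma$, the ratio is $(1-\sqrt{\gamma/m})^2/(1-\sqrt\gamma)^2$ for $0<\gamma<1$ and is infinite for $1\le\gamma<m$.**

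***Index Terms*—Asymptotic optimality, bias gradient, biased estimation, convex duality, uniform Cramér–Rao bound.**

## I. Introduction

Regularized estimators accept some bias in return for lower variance. A basic question in their design is how much variance a given amount of bias can remove.

The biased Cramér–Rao lower bound (CRLB) addresses this question when the bias gradient is prescribed. Hero *et al.* [1], [2] introduced the UCRLB for a scalar function of the parameters by minimizing the biased CRLB over all gradients of bounded norm. Eldar [3, Theorems 1 and 2] obtained the vector UCRLB for weighted Frobenius and spectral norms. She showed that Tikhonov regularization and the shrunken estimator attain these bounds in the linear Gaussian model. For other models, she gave conditions under which penalized maximum likelihood (PML) attains them asymptotically, and verified the conditions in examples. The least attainable variance in a general vector model was left undetermined.

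Later work treats the mean-squared error (MSE) under linear or affine bias [4], [5], bias–variance tradeoffs in nonparametric and sparse models [6], general parameter constraints [7], and refinements of the biased CRLB at a point [8]. Closest in method to our work is the optimal-bias bound of Young and Westerberg [9] and Ben-Haim and Eldar [10]. We take from them the idea of minimizing an integrated CRLB over bias *functions*. Their bound concerns the Bayesian MSE and places no constraint on the bias gradient.

Our starting point is that the UCRLB chooses a bias gradient separately at each parameter value. An estimator has a single bias function, so these matrices must fit together into a Jacobian. We show that, in regular models, this is the only first-order restriction that the UCRLB misses, and that it can be arbitrarily costly.

Section II states the assumptions. In Section III we derive the improved bound and its dual form, in which the averaged UCRLB corresponds to a zero multiplier. In Section IV we attain the bound asymptotically in every regular model, with no condition on the scores of the kind required for PML in [3, Theorem 4]. Section V characterizes when the UCRLB itself is attainable and finds its worst-case looseness. Section VI solves a nonlinear Gaussian example in which the new bound exceeds the averaged UCRLB by a factor of more than 93.

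All vectors and matrices are real. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A,D\rangle=\mathrm{Tr}(A^TD)$. The Jacobian of $b$ is $\nabla b$, with entries $\partial b_i/\partial x_j$. The space $H^1$ consists of the square-integrable functions with square-integrable weak Jacobian. Integrals are over the parameter region, with respect to Lebesgue measure, unless marked otherwise.

## II. The Biased CRLB and the UCRLB

We observe iid measurements $y_1,\dots,y_N$ with density $p(y;x)$ relative to a measure $\mu$. The deterministic parameter $x$ lies in a nonempty bounded open convex set $\mathcal X\subset\mathbb R^m$. We call the model *regular* if the following conditions hold, and we assume them throughout.

*Assumption 1:* The map $x\mapsto\xi_x=\sqrt{p(\cdot;x)}\in L^2(\mu)$ is continuously differentiable on a neighborhood of $\bar{\mathcal X}$. We write its derivative as $\dot\xi_x=\frac12s_x\xi_x$, where the column vector $s_x$ is the score.

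*Assumption 2:* The Fisher information $J(x)=E_x\{s_xs_x^T\}$ is nonsingular on $\bar{\mathcal X}$.

*Assumption 3:* Distinct points of $\bar{\mathcal X}$ give distinct distributions.

Let $s^{(N)}_x=\sum_is_x(y_i)$, which has mean zero. If $E_x|\hat x|^2$ is locally bounded, then the bias $b(x)=E_x\hat x-x$ is differentiable and

$$I+\nabla b(x)=E_x\{\hat x\,(s_x^{(N)})^T\};\tag{1}$$

see [11, Lemma I.7.2] and the discussion in [12, Sec. 2.3]. By the Cauchy–Schwarz inequality, the total variance $V(\hat x;x)=\mathrm{Tr}\,\mathrm{Cov}_x(\hat x)$ obeys the biased CRLB

$$NV(\hat x;x)\ge C_x(\nabla b(x)),\qquad C_x(D)=\mathrm{Tr}\big((I+D)J^{-1}(x)(I+D)^T\big).\tag{2}$$

### A. Bias Constraints

Let $\mathcal K$ be a closed convex set of $m\times m$ matrices with $0$ in its interior. For $\gamma>0$ and $W,S\succeq0$, this includes the average and worst-case constraints of [3]:

$$\mathcal K_{\rm AVG}=\{D:\mathrm{Tr}(D^TDW)\le\gamma\},\qquad \mathcal K_{\rm WC}=\{D:\|DS\|^2\le\gamma\}.$$

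Since the true parameter is unknown, a guarantee on the bias must hold at each possible value. We therefore call an estimator *feasible* if its second moment is locally bounded on $\mathcal X$ and $\nabla b(x)\in\mathcal K$ for every $x\in\mathcal X$.

In this notation, Theorems 1 and 2 of [3] state that

$$NV(\hat x;x)\ge U(x)=\min_{D\in\mathcal K}C_x(D)\tag{3}$$

and evaluate the minimum. The function $C_x$ is a strictly convex quadratic, so its minimizer $\widehat D(x)$ over $\mathcal K$ is unique and depends continuously on $J(x)$.

Fix a probability density $\pi$ on $\mathcal X$ that is continuous and positive on $\bar{\mathcal X}$. It serves only to weight the parameter values. Averaging (3) gives the lower bound $\bar U=\int U\pi$.

## III. A Bound over the Parameter Region

Let $\mathcal B=\{b\in H^1(\mathcal X;\mathbb R^m):\nabla b\in\mathcal K\text{ a.e.}\}$, and define

$$B=\min_{b\in\mathcal B}F(\nabla b),\qquad F(D)=\int C_x(D(x))\,\pi(x)\,dx.\tag{4}$$

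To see that the minimum exists, consider the Hilbert space of square-integrable matrix fields. The Jacobians of $H^1$ functions form a subspace $\mathcal G$, which is closed by Poincaré's inequality. The $\mathcal K$-valued fields form a closed convex set $\mathcal C$. Since $F$ is the squared distance from $-I$ in an equivalent Hilbert norm, it has a unique minimizer $\nabla b^\star$ on $\mathcal G\cap\mathcal C$.

Now take a feasible estimator with finite average variance. By (1), its bias is locally Lipschitz. By (2), the Jacobian of the bias is square-integrable, and Poincaré's inequality then places the bias in $\mathcal B$. Integrating (2) gives $N\int V\pi\ge B$.

### A. Dual Form

Let $\mathcal G^\perp$ be the set of fields $\Phi$ with $\int\langle\Phi,\nabla b\rangle=0$ for all $b\in H^1$. These are the fields whose rows have zero divergence and zero normal component on the boundary, in the weak sense. Define

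$$L(\Phi)=\int\min_{D\in\mathcal K}\big\{\pi(x)C_x(D)-2\langle\Phi(x),D\rangle\big\}\,dx.\tag{5}$$

Then $L(0)=\bar U$. Substituting $D=\nabla b^\star(x)$ shows that $L(\Phi)\le B$ for every $\Phi\in\mathcal G^\perp$.

We claim that $\sup_{\Phi\in\mathcal G^\perp}L(\Phi)=B$. This is an instance of convex duality [13], and it has a short direct proof. The pointwise minimizer in (5) is continuous in $(x,\Phi(x))$. Comparison with $D=0$ bounds its norm by a constant times $1+\|\Phi(x)\|$. It therefore belongs to $\mathcal C$, and

$$L(\Phi)=\min_{D\in\mathcal C}\Big\{F(D)-2\int\langle\Phi,D\rangle\Big\}.\tag{6}$$

Let $P$ be the orthogonal projection onto $\mathcal G^\perp$, and let $D_k$ minimize $F(D)+k\|PD\|_{L^2}^2$ over $\mathcal C$. Comparison with $D=0$ shows that $D_k$ is bounded and $PD_k\to0$. A subsequence converges weakly to an element of $\mathcal G\cap\mathcal C$. Weak lower semicontinuity gives $\limsup_k F(D_k)\ge B$.

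Put $\Phi_k=-kPD_k$. For this choice, the convex objective in (6) has the same derivative at $D_k$ as the penalized objective. Hence $D_k$ minimizes it over $\mathcal C$, and

$$L(\Phi_k)=F(D_k)+2k\|PD_k\|_{L^2}^2\ge F(D_k).$$

This proves the claim.

### B. Comparison with the UCRLB

Expanding $C_x$ about its constrained minimizer gives, for $D\in\mathcal K$,

$$C_x(D)\ge U(x)+\mathrm{Tr}\big((D-\widehat D)J^{-1}(D-\widehat D)^T\big).\tag{7}$$

For $\Phi\in\mathcal G^\perp$ we have $\int\langle\Phi,\widehat D\rangle=\int\langle\Phi,\widehat D-\nabla b^\star\rangle$. The Cauchy–Schwarz inequality and (7) therefore yield

$$\Big(\int\langle\Phi,\widehat D\rangle\Big)^2\le(B-\bar U)\int\frac{\mathrm{Tr}(\Phi J\Phi^T)}{\pi}.$$

Inequality (7) also shows that $B=\bar U$ exactly when $\widehat D\in\mathcal G$. In this case we call $\widehat D$ *curl-free*. Since $\widehat D$ is continuous, this means that it is the Jacobian of a $C^1$ function on $\mathcal X$.

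We have established the following result.

*Theorem 1:* In a regular model, for every $N$ and every feasible estimator,

$$N\int V(\hat x;x)\,\pi(x)\,dx\ \ge\ B=\sup_{\Phi\in\mathcal G^\perp}L(\Phi)\ \ge\ \bar U.$$

For each nonzero $\Phi\in\mathcal G^\perp$,

$$B\ge\bar U+\frac{\big(\int\langle\Phi,\widehat D\rangle\big)^2}{\int\mathrm{Tr}(\Phi J\Phi^T)/\pi}.$$

Moreover, $B=\bar U$ if and only if $\widehat D$ is curl-free.

In particular, every feasible estimator exceeds the UCRLB by a factor of at least $B/\bar U$ at some parameter value.

## IV. Asymptotically Optimal Estimators

We attain $B$ by applying a deterministic map to an efficient estimator. The bias gradient must be controlled at every point, so we need efficiency in a uniform mean-square sense. The next lemma supplies it through Le Cam's one-step method (see [14]). We include a proof to show that Assumptions 1–3 suffice.

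*Lemma 1:* In a regular model, the following hold.

1. For each $\epsilon>0$ there are jointly measurable, uniformly bounded functions $\psi_u(y)$, $u\in\bar{\mathcal X}$, such that
$$E_u\psi_u=0,\qquad E_u\{\psi_us_u^T\}=I,\qquad E_u|\psi_u-J^{-1}(u)s_u|^2\le\epsilon.$$
2. With $z_N=N^{-1/2}J^{-1}(x)s_x^{(N)}$, there are estimators $\tilde x_N$ such that
$$\sup_{x\in\mathcal X}E_x\big|\sqrt N(\tilde x_N-x)-z_N\big|^2\to0.\tag{8}$$

*Proof:* See Appendix A. □

*Theorem 2:* In a regular model, let $\tilde x_N$ satisfy (8) and let $b\in\mathcal B$. There are deterministic functions $f_N\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ such that

$$\hat x_N=\tilde x_N+f_N(\tilde x_N)$$

is feasible for all sufficiently large $N$, and

$$N\,\mathrm{Cov}_x(\hat x_N)\to(I+\nabla b)J^{-1}(I+\nabla b)^T\quad\text{in }L^1(\mathcal X).$$

The convergence is uniform if $\nabla b$ extends continuously to $\bar{\mathcal X}$. Consequently,

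$$\lim_{N\to\infty}\ \inf_{\hat x\text{ feasible}}N\int V(\hat x;x)\,\pi(x)\,dx=B.\tag{9}$$

*Proof:* See Appendix B. □

Theorem 2 also explains why an improvement of the UCRLB must involve several parameter values. For any fixed $x_0$, the choice $b(x)=\widehat D(x_0)x$ gives feasible estimators with $NV(\hat x_N;x_0)\to U(x_0)$. The difficulty lies in reaching the UCRLB at all points with the same estimator.

## V. Tightness of the UCRLB

### A. Conditions for Attainment

We call the UCRLB *attainable* if some sequence of estimators, feasible for all large $N$, satisfies $NV(\hat x_N;x)\to U(x)$ for almost every $x\in\mathcal X$.

If $\widehat D$ is curl-free, Theorem 2 gives such a sequence, with uniform convergence. Conversely, suppose that $\mathcal K$ is bounded and such a sequence exists. By (2) and (7), its bias gradients converge to $\widehat D$ almost everywhere, and hence in $L^2$. Since $\mathcal G$ is closed, $\widehat D$ is curl-free.

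*Average constraint.* Let $m\ge2$, $W\succ0$ and $0<\gamma<\mathrm{Tr}(W)$. By [3, Sec. III],

$$\widehat D=-(I+\alpha WJ)^{-1}$$

for some $\alpha=\alpha(J)>0$. Thus $\widehat D$ determines $J$ up to a scalar factor.

Give the continuous positive definite fields $J$ on $\bar{\mathcal X}$ the uniform norm. By continuity, those with curl-free $\widehat D$ form a closed subset. Take $J$ in this subset and fix $x_0\in\mathcal X$. Choose an arbitrarily small symmetric matrix $\Delta$ that is not proportional to $J(x_0)$. Replacing $J$ by $J+\Delta$ changes some entry $(k,j)$ of $\widehat D(x_0)$. The change keeps its sign on a short segment through $x_0$ parallel to the $j$th axis.

Complete this segment to a triangle in $\mathcal X$, and put $\varphi_\delta(x)=(1-\mathrm{dist}(x,\text{segment})/\delta)_+$. For the field $J$, the integral of the $k$th row of $\widehat D$ around the triangle is zero. For $J+\varphi_\delta\Delta$, bounded convergence shows that this integral has a nonzero limit as $\delta\to0$. The closed subset therefore has empty interior.

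*Worst-case constraint.* Let $S\succ0$ and $0<\gamma\le\lambda_{\min}^2(S)$. When $S$ and $J$ do not commute, [3] computes $\widehat D$ by semidefinite programming. In the present range of $\gamma$ there is a closed form.

Put $M=S^{-1}J^{-1}S^{-1}$ and $G=-DS$. The problem is to minimize $\mathrm{Tr}((S-G)M(S-G)^T)$ subject to $\|G\|\le\sqrt\gamma$. Take the polar decomposition

$$SM=J^{-1}S^{-1}=QR,\qquad Q^TQ=I,\quad R\succ0.\tag{10}$$

We have $R^2=MS^2M\succeq\gamma M^2$. Operator monotonicity of the square root gives $\Lambda=R-\sqrt\gamma M\succeq0$. At $G_0=\sqrt\gamma Q$, the gradient of the objective is $-2Q\Lambda$. Every admissible $G$ satisfies

$$\langle Q\Lambda,G\rangle\le\sqrt\gamma\,\mathrm{Tr}(\Lambda)=\langle Q\Lambda,G_0\rangle.$$

Hence $G_0$ is optimal, and $\widehat D=-\sqrt\gamma\,QS^{-1}$.

If $Q$ is constant, then $\widehat D$ is curl-free. Conversely, if $\widehat D=\nabla b$, the $C^1$ map $z\mapsto-b(Sz)/\sqrt\gamma$ has the orthogonal Jacobian $Q(Sz)$. We use the classical argument for Liouville's rigidity theorem. The map and its local inverse are both locally 1-Lipschitz, so the map locally preserves distances and is locally affine. Since the domain is connected, $Q$ is constant.

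The next theorem collects these conclusions.

*Theorem 3:* In a regular model, the UCRLB is attainable whenever $\widehat D$ is curl-free, and in particular whenever $m=1$. For bounded $\mathcal K$, this condition is also necessary. Furthermore:

1. For $\mathcal K_{\rm AVG}$ with $m\ge2$, $W\succ0$ and $0<\gamma<\mathrm{Tr}(W)$, the condition fails on an open dense set of continuous positive definite fields $J$.
2. For $\mathcal K_{\rm WC}$ with $S\succ0$ and $0<\gamma\le\lambda^2_{\min}(S)$,
$$U=\mathrm{Tr}(J^{-1})-2\sqrt\gamma\,\mathrm{Tr}(R)+\gamma\,\mathrm{Tr}(S^{-1}J^{-1}S^{-1}),$$
and the UCRLB is attainable if and only if the factor $Q$ in (10) is constant on $\mathcal X$.

### B. The Worst-Case Gap

Let $\sigma(v)=\min_{D\in\mathcal K}|(I+D)v|^2$, and define

$$\rho(\mathcal K)=\inf\big\{r\ge0:\text{ some }D\in\mathcal K\text{ has }|(I+D)v|^2\le r\sigma(v)\text{ for all }v\big\},\tag{11}$$

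with $\inf\emptyset=\infty$. This number measures the loss from using one matrix for all directions $v$.

*Theorem 4:* Let $m\ge2$, and let $\mathcal K$ be bounded with $-I\notin\mathcal K$. For every $\mathcal X$ and $\pi$ as in Section II,

$$\sup_{\text{regular models}}B/\bar U=\rho(\mathcal K).$$

The supremum is the same over the regular models $y=h(x)+n$ with smooth $h$ and standard Gaussian noise $n$ of arbitrary dimension. For $\mathcal K_{\rm AVG}$ with $W=I$,

$$\rho=\left(\frac{1-\sqrt{\gamma/m}}{1-\sqrt\gamma}\right)^2\ \text{ if }0<\gamma<1,\qquad \rho=\infty\ \text{ if }1\le\gamma<m.\tag{12}$$

For $\mathcal K_{\rm WC}$, if the extreme eigenvalues of $S$ satisfy $\lambda_{\max}\ge\lambda_{\min}>\sqrt\gamma$, then

$$\rho=1+\frac{\sqrt\gamma\,(\lambda_{\max}-\lambda_{\min})^2}{2(\lambda_{\max}+\lambda_{\min})(\lambda_{\max}-\sqrt\gamma)(\lambda_{\min}-\sqrt\gamma)}.\tag{13}$$

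*Proof:* See Appendix C. □

## VI. Example

Suppose that we measure a signal together with its energy:

$$y=\begin{bmatrix}x\\ \kappa|x|^2/2\end{bmatrix}+n,\qquad n\sim\mathcal N(0,I),\quad\kappa>0.$$

Let $\mathcal X$ be the unit ball and let $\pi$ be uniform. We use $\mathcal K_{\rm AVG}$ with $W=I$ and $0<\gamma<m$. Writing $a=(1+\kappa^2|x|^2)^{-1}$, we have

$$J=I+\kappa^2xx^T,\qquad J^{-1}=I-\kappa^2a\,xx^T.$$

Define the positive function

$$\beta=a+\frac{m-1}{2}\log\big((1+\kappa^2)a\big).$$

Differentiation gives

$$\operatorname{div}J^{-1}=-\kappa^2\big(2a^2+(m-1)a\big)x=\operatorname{div}(\beta I).$$

On the unit sphere, $J^{-1}x=ax=\beta x$. By the divergence theorem, $J^{-1}-\beta I\in\mathcal G^\perp$. Testing this field against the identity map gives $\int\mathrm{Tr}(J^{-1})=m\int\beta$.

Every $b\in\mathcal B$ has $\mathrm{Tr}(\nabla b)\ge-\sqrt{m\gamma}$ almost everywhere. Therefore

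$$\int\langle J^{-1},I+\nabla b\rangle=\int\beta\,\mathrm{Tr}(I+\nabla b)\ge\big(1-\sqrt{\gamma/m}\big)\int\mathrm{Tr}(J^{-1}).$$

By the Cauchy–Schwarz inequality, the square of the left side is at most $\int C_x(\nabla b)\cdot\int\mathrm{Tr}(J^{-1})$. Both inequalities are equalities for $b(x)=-\sqrt{\gamma/m}\,x$. Thus

$$B=\big(1-\sqrt{\gamma/m}\big)^2\int\mathrm{Tr}(J^{-1})\,\pi.$$

The optimal bias is that of a shrunken estimator. This contrasts with the linear Gaussian model, where the same constraint leads to Tikhonov regularization [3].

Now take $m=2$ and $\gamma\le1$, and put $\tau=\int a\pi=\kappa^{-2}\log(1+\kappa^2)$. In (3) we may choose $D=-\sqrt\gamma\,ee^T$, where $e$ is a unit vector orthogonal to $x$. Hence

$$B=\big(1-\sqrt{\gamma/2}\big)^2(1+\tau),\qquad \bar U\le(1-\sqrt\gamma)^2+\tau.$$

As $\kappa\to\infty$, the ratio tends to the worst-case value (12). For $\gamma=1$ and $\kappa=100$ we get $B>0.0858$ and $\bar U<0.000922$. At every sample size, every feasible estimator then has average variance more than 93 times the averaged UCRLB.

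## VII. Conclusion

For regular iid models on a bounded convex region, the least average variance under a bias gradient constraint is $B/N+o(1/N)$, and it is never below $B/N$. The averaged UCRLB gives the correct constant exactly when its optimal bias gradient is curl-free. For vector parameters and bounded constraint sets, its worst-case looseness is $\rho(\mathcal K)$.

We have not determined the rate of convergence in (9), and we have not treated singular Fisher information.

## Appendix A: Proof of Lemma 1

*Part 1.* Fix $\delta>0$. For each $u_0\in\bar{\mathcal X}$, truncating $s_{u_0}$ gives a bounded function $f$ such that

$$E_u|f-s_u|^2=\|f\xi_u-2\dot\xi_u\|_{L^2(\mu)}^2<\delta^2$$

at $u=u_0$. By Assumption 1, the inequality persists near $u_0$. Compactness gives a finite list of such functions, and a Borel choice $f_u$ from the list that works at each $u\in\bar{\mathcal X}$.

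Uniformly in $u$, we have $E_uf_u=O(\delta)$ and $M_u=E_u\{f_us_u^T\}=J(u)+O(\delta)$. For small $\delta$, the functions $\psi_u=M_u^{-1}(f_u-E_uf_u)$ have the stated properties.

*Part 2.* Stack one such finite list into a bounded vector $\phi$, and let $\theta(x)=E_x\phi$. This map is $C^1$. Its Jacobian at $u$ contains the invertible block $M_u$, and so has full column rank. By compactness and convexity, there are $c,d>0$ such that

$$|\theta(x)-\theta(x')|\ge c|x-x'|\tag{14}$$

for all $x,x'\in\bar{\mathcal X}$ with $|x-x'|<d$. The remaining pairs form a compact set. By Assumption 3, each such pair, together with all nearby pairs, is separated by the probability of some event. Appending finitely many indicators to $\phi$ and decreasing $c$, we obtain (14) for all pairs.

Extend $\theta^{-1}$ coordinatewise to a Lipschitz map on the whole space, and compose it with the projection onto $\bar{\mathcal X}$. Fix $0<\epsilon<1/2$. Apply this map to the sample mean of $\phi$ over the first $N_1=\lceil\epsilon N\rceil$ measurements, and call the result $u$. Since $\phi$ is bounded, $\sup_xE_x|u-x|^4=O(N^{-2})$.

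With $N_2=N-N_1$, set

$$\tilde x=u+\frac1{N_2}\sum_{i>N_1}\psi_u(y_i).$$

Write $\zeta_x=J^{-1}(x)s_x$, and compute $E_x\psi_u$ with $u$ held fixed. Then $\tilde x-x-z_N/\sqrt N=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=u-x+E_x\psi_u,\\
T_2&=\frac1{N_2}\sum_{i>N_1}\big(\psi_u(y_i)-E_x\psi_u-\zeta_x(y_i)\big),\\
T_3&=\frac1{N_2}\sum_{i>N_1}\zeta_x(y_i)-\frac1N\sum_{i\le N}\zeta_x(y_i).
\end{aligned}$$

The Jacobian of $x\mapsto E_x\psi_u$ is $2\int\psi_u\xi_x\dot\xi_x^T\,d\mu$. It equals $I$ at $x=u$. Since the $\psi_u$ are uniformly bounded, it has a bounded modulus of continuity $\omega$ that does not depend on $u$. Hence $|T_1|\le|u-x|\,\omega(|u-x|)$. The Cauchy–Schwarz inequality and the fourth-moment bound give $\sup_xNE_x|T_1|^2\to0$.

Given $u$, the summands in $T_2$ are independent and centered. Enlarging $\omega$ if necessary,

$$N_2E_x\{|T_2|^2\mid u\}\le\|\psi_u\xi_x-2J^{-1}(x)\dot\xi_x\|^2_{L^2(\mu)}\le\big(\sqrt\epsilon+\omega(|u-x|)\big)^2.$$

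Finally, $NE_x|T_3|^2=(N_1/N_2)\mathrm{Tr}(J^{-1}(x))$.

The upper limit of the supremum in (8) is therefore at most a constant times $\epsilon$, with the constant independent of $\epsilon$. Letting $\epsilon$ decrease sufficiently slowly with $N$ proves (8). □

## Appendix B: Proof of Theorem 2

*Step 1: A fixed smooth map.* Let $f\in C_c^\infty$ and $g(x)=x+f(x)$. Put $e_N=\tilde x_N-x$. Taylor's theorem gives

$$|g(\tilde x_N)-g(x)-\nabla g(x)e_N|\le c\,q(e_N),\qquad q(e)=\min(|e|,|e|^2).$$

Let $\bar\psi$ be the sample mean of the function $\psi_x$ from Lemma 1. Since $q$ is 2-Lipschitz,

$$q(e_N)\le|\bar\psi|^2+2|e_N-\bar\psi|.$$

Boundedness and centering give $\sup_xE_x|\bar\psi|^4=O(N^{-2})$. By (8) and Lemma 1, $\limsup_N\sup_xNE_x|e_N-\bar\psi|^2\le\epsilon$. As $\epsilon$ is arbitrary, $\sup_xNE_x\,q(e_N)^2\to0$. Consequently,

$$\sqrt N\big(g(\tilde x_N)-g(x)\big)=\nabla g(x)z_N+r_N,\qquad\sup_xE_x|r_N|^2\to0.$$

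Since $z_N$ has covariance $J^{-1}$, it follows that

$$N\,\mathrm{Cov}_x\big(g(\tilde x_N)\big)\to\nabla g\,J^{-1}\nabla g^T\quad\text{uniformly on }\mathcal X.\tag{15}$$

Using (1), $E_xs_x^{(N)}=0$ and the Cauchy–Schwarz inequality, we also get

$$\nabla E_xg(\tilde x_N)=\nabla g+N^{-1/2}E_x\{r_N(s_x^{(N)})^T\}\to\nabla g\quad\text{uniformly on }\mathcal X.\tag{16}$$

*Step 2: Smoothing within the constraint.* Translate coordinates so that $0\in\mathcal X$. For $0<t<1$, the function $x\mapsto t\,b(tx)$ is defined on the neighborhood $\mathcal X/t$ of $\bar{\mathcal X}$. Its Jacobian lies in $t^2\mathcal K$ almost everywhere.

Mollify this function at a sufficiently small scale, and multiply by a smooth cutoff equal to one near $\bar{\mathcal X}$. By convexity, the Jacobian still lies in $t^2\mathcal K$ at every point of $\bar{\mathcal X}$. Letting $t=t_k\uparrow1$, we obtain $f^{(k)}\in C_c^\infty$ with

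$$\nabla f^{(k)}\in t_k^2\mathcal K\text{ on }\bar{\mathcal X},\qquad\nabla f^{(k)}\to\nabla b\text{ in }L^2(\mathcal X).$$

The convergence is uniform when $\nabla b$ is continuous on $\bar{\mathcal X}$.

*Step 3: Feasibility and the limit.* The set $\mathcal K$ contains a ball of some radius $r>0$ about $0$. By convexity, it contains the ball of radius $(1-t_k^2)r$ about every point of $t_k^2\mathcal K$.

By (15) and (16), we can choose strictly increasing integers $N_k$ such that, for all $N\ge N_k$, the estimator $\tilde x_N+f^{(k)}(\tilde x_N)$ is feasible and its error in (15) is at most $1/k$. Set $f_N=f^{(k)}$ for $N_k\le N<N_{k+1}$.

The limit in (15) is quadratic in the Jacobian. Thus $L^2$ convergence of the Jacobians gives $L^1$ convergence of the scaled covariances, and uniform convergence gives uniform convergence. Taking $b=b^\star$ and using Theorem 1 proves (9). □

## Appendix C: Proof of Theorem 4

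*Upper bound.* Let $D$ and $r$ be as in (11), and write $J^{-1}(x)=\sum_iv_iv_i^T$. Then

$$C_x(D)=\sum_i|(I+D)v_i|^2\le r\sum_i\sigma(v_i)\le rU(x).$$

The choice $b(x)=Dx$ gives $B\le r\bar U$.

*Lower bound.* Suppose that $r<\infty$ and that $B\le r\bar U$ for all the Gaussian models in the theorem. We show that $\rho(\mathcal K)\le r$.

For a positive semidefinite field $A\in L^1(\mathcal X)$, let $B[A]$ and $\bar U[A]$ be the two bounds with $A$ in place of $\pi J^{-1}$, taking an infimum in (4). Because $\mathcal K$ is bounded, both are Lipschitz functions of $A\in L^1$.

Nash's embedding theorem [15] states that every smooth positive definite field $J$ on $\mathbb R^m$ equals $\nabla h^T\nabla h$ for some smooth injective map $h$ into a Euclidean space. The model $y=h(x)+n$ is then regular, with Fisher information $J$. The resulting fields $\pi J^{-1}$ approximate any $A$ in $L^1$: extend $A/\pi$ by zero, mollify, and add a small multiple of $I$. Hence

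$$B[A]\le r\bar U[A]\quad\text{for every positive semidefinite }A\in L^1.\tag{17}$$

We apply (17) to fields concentrated on thin layers. The construction borrows from compensated compactness [16] and resembles the Mikado flows of [17].

Let $v_1,\dots,v_k$ be nonzero and pairwise nonparallel. Since $m\ge2$, there are nonzero, pairwise nonparallel vectors $w_j$ with $w_j\perp v_j$. Fix $0<\eta<1$. Let $\chi_{j\ell}(x)=1/\eta$ if the fractional part of $\ell w_j^Tx$ is below $\eta$, and let $\chi_{j\ell}(x)=0$ otherwise. Define

$$A_\ell=\sum_j\chi_{j\ell}\,v_jv_j^T.$$

By periodic averaging, as $\ell\to\infty$, both $\chi_{j\ell}$ and $\chi_{i\ell}\chi_{j\ell}$ for $i\ne j$ converge weak-* in $L^\infty$ to $1$.

Where only $\chi_{j\ell}$ is nonzero, the integrand of $\bar U[A_\ell]$ is $\chi_{j\ell}\sigma(v_j)$. Where several are nonzero, the choice $D=0$ bounds it by $\eta\sum_{i\ne j}\chi_{i\ell}\chi_{j\ell}|v_j|^2$. Writing $|\mathcal X|$ for the volume of $\mathcal X$, we obtain

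$$\limsup_\ell\bar U[A_\ell]\le|\mathcal X|\sum_j\big(\sigma(v_j)+k\eta|v_j|^2\big).\tag{18}$$

Choose $b_\ell\in\mathcal B$ whose objective is within $1/\ell$ of $B[A_\ell]$. These functions are uniformly Lipschitz. After subtracting constants and passing to a subsequence, they converge uniformly to some $b\in\mathcal B$. Put $g_\ell=x+b_\ell$ and $g=x+b$.

The function $\chi_{j\ell}$ is constant in the direction $v_j$. For scalar $\varphi\in C_c^\infty(\mathcal X)$, integration by parts in that direction gives

$$\int\varphi\chi_{j\ell}\,\nabla g_\ell\,v_j=-\int\chi_{j\ell}(\nabla\varphi\,v_j)\,g_\ell\ \to\ -\int(\nabla\varphi\,v_j)\,g=\int\varphi\,\nabla g\,v_j.$$

The functions $\chi_{j\ell}\nabla g_\ell\,v_j$ are bounded uniformly in $\ell$. Approximating $1$ by $\varphi$ in $L^1$ therefore gives

$$\int\chi_{j\ell}\,\nabla g_\ell\,v_j\to|\mathcal X|(I+\bar D)v_j,\qquad\bar D=\frac1{|\mathcal X|}\int\nabla b\in\mathcal K.$$

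By the Cauchy–Schwarz inequality,

$$\int\chi_{j\ell}|\nabla g_\ell\,v_j|^2\ge\frac{\big|\int\chi_{j\ell}\nabla g_\ell\,v_j\big|^2}{\int\chi_{j\ell}}.$$

Summing over $j$, we find that along the subsequence

$$\liminf_\ell B[A_\ell]\ge|\mathcal X|\min_{D\in\mathcal K}\sum_j|(I+D)v_j|^2.\tag{19}$$

Let $F_v(D)=|(I+D)v|^2-r\sigma(v)$. Combining (17)–(19) and letting $\eta\to0$ gives $\min_{D\in\mathcal K}\sum_jF_{v_j}(D)\le0$. Since $F_{tv}=t^2F_v$, we can absorb nonnegative weights into the vectors and merge parallel vectors. The same inequality therefore holds for every finite convex combination of the functions $F_v$.

Each $F_v$ is convex and continuous. The minimax theorem [18], applied on the product of $\mathcal K$ and a simplex, gives $\min_{D\in\mathcal K}\max_jF_{v_j}(D)\le0$ for every finite list of vectors. By compactness of $\mathcal K$, a single $D$ satisfies $F_v(D)\le0$ for all $v$. Thus $\rho(\mathcal K)\le r$.

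*Proof of (12).* The set $\{Dv:D\in\mathcal K\}$ is the ball of radius $\sqrt\gamma|v|$, so $\sigma(v)=(1-\sqrt\gamma)_+^2|v|^2$. Also,

$$\|I+D\|\ge\frac{\mathrm{Tr}(I+D)}m\ge1-\sqrt{\gamma/m}>0,$$

and the first two inequalities are equalities at $D=-\sqrt{\gamma/m}\,I$. Substitution in (11) gives both cases.

*Proof of (13).* Put $c=\sqrt\gamma$, $G=-DS$ and $v=Sz$. Then

$$\rho=\min_{\|G\|\le c}\ \max_{|z|=1}\frac{|(S-G)z|^2}{(|Sz|-c)^2}.$$

Work in an eigenbasis of $S$. The maximum is convex in $G$ and is invariant under conjugation of $G$ by diagonal sign matrices. Averaging over these matrices, we may take $G$ diagonal. Since every eigenvalue of $S$ exceeds $c$, the best diagonal choice is $G=cI$.

With $t=|Sz|$, the ratio now equals $1+2c(t-z^TSz)/(t-c)^2$. As in the proof of the Kantorovich inequality, $(S-\lambda_{\min}I)(\lambda_{\max}I-S)\succeq0$ gives

$$t-z^TSz\le\frac{(t-\lambda_{\min})(\lambda_{\max}-t)}{\lambda_{\min}+\lambda_{\max}}.$$

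Equality holds in the span of the extreme eigenvectors, where $t$ takes every value in $[\lambda_{\min},\lambda_{\max}]$. Finally, $(t-\lambda_{\min})(\lambda_{\max}-t)/(t-c)^2$ is a concave quadratic in $1/(t-c)$, with maximum

$$\frac{(\lambda_{\max}-\lambda_{\min})^2}{4(\lambda_{\min}-c)(\lambda_{\max}-c)}.$$

This proves (13). □
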